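\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hsp}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\textbf{Sharp Deviation Bounds and Minimax Uniform Rates for Spatial Functional $k$-Nearest-Neighbour Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
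We study regression on Hilbert-valued covariates observed at $n$ sites of $\Z^d$, in the model of Bouka (2026). The regression operator is $s$-H\"older, and small-ball probabilities have exponent $d_f$. The covariances of the ball indicators and of the errors decay with exponents $\alpha$ and $\beta$.

We first determine the exact minimax order of the probability that the pointwise error exceeds a fixed level. It is $n^{-\alpha/d}$, $n^{-1}\log n$ or $n^{-1}$ according as $\alpha<d$, $\alpha=d$ or $\alpha>d$, and the $k$-nearest-neighbour ($k$-NN) estimator attains it. This removes three of the four terms in the known bound and shows that the fourth is necessary.

We then determine the minimax exponent for uniform estimation on compact sets. With $\theta=s/d_f$ and $b=\min(\beta/d,1)$, it equals
\[
\min\Big\{\frac{\theta}{2\theta+2-b},\ \frac{\theta}{2},\ \frac{\theta\alpha}{d},\ \frac b2\Big\}.
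\]
The bounds match up to constants when $\beta\ge d$ and in part of the range $\beta<d$, and up to logarithms otherwise. The first term shows that long-range errors can slow uniform estimation by a power of $n$ even when they leave the pointwise rate unchanged and the covariates are pairwise independent.
\end{abstract}

\section{Introduction}

Regression on curves is commonly carried out by local averaging, and its accuracy is governed by the small-ball probabilities of the covariate \citep{FV}. The $k$-NN rule adjusts its window to these probabilities automatically. For independent observations, its pointwise and uniform rates were studied by \citet{BFV}, \citet{KV} and \citet{Jiang}. The benchmark for uniform estimation is the rate of \citet{Stone}.

On a lattice, both covariates and errors may be dependent. Long memory in the errors degrades the rate for a fixed design \citep{HH}. For an independent random design it only adds the cost of estimating a mean to the $L^2$ risk \citep{Yang}; see \citet{KR} for $L^p$ risks. For dependent designs, \citet{Robinson} and \citet{KL} prove pointwise limit theorems, and \citet{CDM} bound the empirical $L^2$ risk. \citet{GHL} control nearest-neighbour radii at a fixed point under strong mixing, and leave the uniform theory for future work.

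The closest work is \citet{Bouka}, who replaces mixing by a covariance bound on ball indicators. Let $\rho_\gamma(n)$ be the order of the variance of a lattice average whose covariances decay with exponent $\gamma$; see \eqref{eq:rho}. The main result of that paper, Theorem~4.1, states that for fixed $\eta>0$, $k\to\infty$ and $k/n\to0$,
\begin{equation}\label{eq:old}
\P\big(|\widehat r_k(x)-r(x)|>\eta\big)=O\Big((k/n)^{2s/d_f}+k^{-1}+\rho_\alpha(n)+\rho_\beta(n)\Big).
\end{equation}
Its Theorem~5.3 states uniform consistency, without a rate, under a growth condition on covering numbers. No lower bound is proved there.

Under the same assumptions, we obtain the following.
\begin{itemize}
\item[(i)] The right side of \eqref{eq:old} can be replaced by $O(\rho_\alpha(n)+e^{-c/\rho_\beta(k)})$. This is $O(\rho_\alpha(n))$ once $k$ exceeds a power of $\log n$, and no estimator does better.
\item[(ii)] We give deviation bounds that are explicit in $\eta$. For short-range errors they match a minimax lower bound at all small levels $\eta$, including levels that depend on $n$.
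\item[(iii)] We find the minimax exponent for uniform estimation for all $\alpha,\beta>0$. It is attained by the $k$-NN rule evaluated on a net, and also by the ordinary rule when the target set is finite-dimensional.
\end{itemize}
Three mechanisms separate the uniform rate from that of independent data.
\begin{enumerate}
\item \emph{Holes.} Some ball of probability $n^{-1/2}+n^{-\alpha/d}$, up to a constant, may contain no covariate.
\item \emph{Clusters.} For one ball, the sites whose covariates fall in it may form large lattice cubes. Long-range errors average out slowly on such a set.
\item \emph{The global mean.} The lattice average of the errors cannot be separated from the level of $r$.
\end{enumerate}
The third mechanism is classical. To our knowledge, the exponent produced by the second, and the resulting minimax exponent, are new. Our least favourable designs adapt constructions from the theory of hashing with limited independence \citep{ADMPT,KS,PT}.

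Section~\ref{s:frame} states the model, and Section~\ref{s:conc} controls the radius and the lattice geometry of a neighbourhood. Sections~\ref{s:point} and~\ref{s:unif} contain the pointwise and uniform results. Section~\ref{s:ex} evaluates the rates in an example, and Section~\ref{s:concl} lists what remains open. The lower bounds are proved in Appendices~\ref{a:fields} and~\ref{a:lower}.

\section{Spatial Functional Framework and Assumptions}\label{s:frame}

Let $\mathbf X=\{X_t:t\in\Z^d\}$ be a strictly stationary field with values in a separable Hilbert space $\Hsp$ and marginal law $\mu$. On $\Lambda=\{1,\dots,L\}^d$, with $L\ge2$ and $n=L^d$, we observe $X_t$ and
\[
Y_t=r(X_t)+\varepsilon_t .
\]
We write $|\cdot|$ for the maximum norm on $\Z^d$, $B(x,h)$ for a closed ball of $\Hsp$, and $F_x(h)=\mu(B(x,h))$. The target is a compact set $\Cc\subset\Hsp$, which in Section~\ref{s:point} is a single point. The following assumptions are those of \citet{Bouka}, whose $\alpha_\varepsilon$ is our $\beta$. They are in force throughout, at every $x\in\Cc$ and with the same positive constants.

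\begin{assumption}[No Ties]\label{A1}
The function $F_x$ is continuous, and $\|X_t-x\|\ne\|X_u-x\|$ almost surely for $t\ne u$.
\end{assumption}

\begin{assumption}[H\"older Regularity]\label{A2}
For $y,z\in B(x,h_0)$, $|r(y)-r(z)|\le C_r\|y-z\|^s$.
\end{assumption}

\begin{assumption}[Small Balls]\label{A3}
For $0<h\le h_0$, $c_1h^{d_f}\le F_x(h)\le c_2h^{d_f}$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Errors]\label{A4}
The error field is centred and independent of $\mathbf X$. Every finite linear combination $V$ of the errors satisfies $\E e^V\le e^{\mathrm{Var}(V)/2}$. For all $t,u$,
\[
|\Cov(\varepsilon_t,\varepsilon_u)|\le\sigma^2(1+|t-u|)^{-\beta}.
\]
\end{assumption}

\begin{assumption}[Indicator Covariances]\label{A5}
For $h\le h_0$ and $t\neq u$, the indicators $Z_t=\1\{X_t\in B(x,h)\}$ satisfy
\[
|\Cov(Z_t,Z_u)|\le C_ZF_x(h)^2(1+|t-u|)^{-\alpha}.
\]
\end{assumption}

We take $s\le1$, since for $s>1$ Assumption~\ref{A2} makes $r$ constant on $B(x,h_0)$. Put
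\[
\theta=s/d_f,\qquad a=\min(\alpha/d,1/2),\qquad b=\min(\beta/d,1).
\]
For real $m\ge1$ define
\begin{equation}\label{eq:rho}
\rho_\gamma(m)=\begin{cases}m^{-\gamma/d},&0<\gamma<d,\\ m^{-1}\log(em),&\gamma=d,\\ m^{-1},&\gamma>d.\end{cases}
\end{equation}
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and the constants of the assumptions. Note that $m\rho_\gamma(m)$ is nondecreasing, $\rho_\gamma(m)\ge m^{-\gamma/d}$, and $\rho_\alpha(n)\lesssim n^{-a}$.

Let $S_k(x)\subset\Lambda$ be the sites of the $k$ covariates closest to $x$, with ties broken by a fixed ordering of $\Lambda$. Let $H_k(x)$ be the largest of their distances to $x$. The $k$-NN estimator is
\[
\widehat r_k(x)=\frac1k\sum_{t\in S_k(x)}Y_t .
\]
To discuss optimality, fix a law $\mu$ for which $F_x$ is continuous and Assumption~\ref{A3} holds on $\Cc$. Define the minimax deviation probability
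\[
\Pi_n(\eta,\Cc)=\inf_{\check r}\ \sup\ \P\Big(\sup_{x\in\Cc}|\check r(x)-r(x)|>\eta\Big).
\]
The infimum is over all estimators. The outer supremum is over all models with marginal $\mu$ that satisfy the assumptions with the given constants.

\begin{remark}[Scope of the Lower Bounds]
All our lower bounds use strictly stationary covariates and stationary Gaussian errors. As usual in minimax theory, the least favourable model depends on $n$.
\end{remark}

\section{Concentration of Local Counts and Interactions}\label{s:conc}

Let $T(x,h)=\{t\in\Lambda:X_t\in B(x,h)\}$. We control first the size of this set and then its arrangement in the lattice.

\begin{lemma}[Lattice Sums]\label{l:sum}
For $\gamma>0$, $t\in\Z^d$ and any set $S\subset\Z^d$ of $m\ge1$ sites,
\[
\sum_{u\in S}(1+|t-u|)^{-\gamma}\le C_{\gamma,d}\,m\rho_\gamma(m).
\]
\end{lemma}

\begin{proof}
If $u$ is the $j$-th closest point of $S$ to $t$, then $j\le(2|t-u|+1)^d$. The sum is therefore at most $2^\gamma\sum_{j\le m}j^{-\gamma/d}$.
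\end{proof}

The next lemma is the Chebyshev argument of \citet[Section~3]{Bouka}, applied at an arbitrary radius.

\begin{lemma}[Radius Bound]\label{l:rad}
If $h\le h_0$, $p=F_x(h)$ and $np\ge2k$, then
\[
\P(H_k(x)>h)\lesssim (np)^{-1}+\rho_\alpha(n).
\]
\end{lemma}

\begin{proof}
The count $\#T(x,h)$ has mean $np$. By Assumption~\ref{A5} and Lemma~\ref{l:sum}, its variance is at most $np+Cn^2p^2\rho_\alpha(n)$. If $H_k(x)>h$, the count is less than $k\le np/2$. Chebyshev's inequality gives the claim.
\end{proof}

The main tool of this section splits the interaction between the sites of $T(x,h)$ into a deterministic part and a random remainder. Only the remainder will be handled by Markov's inequality. A bound in expectation for a related quantity, with $d=1$, is given in \citet[Proposition~4.1]{CDM}.

\begin{lemma}[Interaction Bound]\label{l:energy}
Let $0<h\le h_0$ and $p=F_x(h)$. There is an $\mathbf X$-measurable variable $Q\ge0$ such that
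\[
\sum_{\substack{t,u\in T(x,h)\\ t\ne u}}(1+|t-u|)^{-\beta}\le Cn^2p^2\rho_\beta(n)+Q
\]
and
\[
\E Q\lesssim np\,\rho_\beta(1/p)+n^2p^2\rho_\alpha(n)\rho_\beta(n)\log(en).
\]
\end{lemma}

\begin{proof}
We split the pairs at distance $R=p^{-1/d}\ge1$.

\paragraph{Step 1: Close pairs.}
Let $Q_1$ be the contribution of the pairs with $0<|t-u|\le R$. Assumption~\ref{A5} gives $\E Z_tZ_u\le(1+C_Z)p^2$. The number of lags of length at most $R$ is of order $1/p$. By Lemma~\ref{l:sum},
\[
\E Q_1\lesssim np^2\cdot p^{-1}\rho_\beta(1/p).
\]

\paragraph{Step 2: Distant pairs.}
The kernel
\[
G(v)=(R^2+\|v\|_2^2)^{-\beta/2}=\frac1{\Gamma(\beta/2)}\int_0^\infty y^{\beta/2-1}e^{-yR^2}e^{-y\|v\|_2^2}\,dy
\]
is a mixture of Gaussian kernels, so it is positive semidefinite. It satisfies $G(v)\le R^{-\beta}$ and $G(v)\lesssim(1+|v|)^{-\beta}$ for all $v$, and $G(v)\gtrsim(1+|v|)^{-\beta}$ for $|v|>R$.

Write $G[f]=\sum_{t,u\in\Lambda}f_tf_uG(t-u)$. The pairs with $|t-u|>R$ contribute at most
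\[
C\,G[Z]\le 2Cp^2G[\1]+2C\,G[Z-p\1].
\]
Lemma~\ref{l:sum} gives $G[\1]\lesssim n^2\rho_\beta(n)$. Call the last term $Q_2$; it is nonnegative. By Assumption~\ref{A5},
\[
\E Q_2\lesssim npR^{-\beta}+np^2R^{d-\beta}+np^2\sum_{R<|v|<L}|v|^{-\alpha-\beta}.
\]
The first two terms both equal $np^{1+\beta/d}\le np\rho_\beta(1/p)$. If $\alpha+\beta>d$, the remaining sum is $\lesssim R^{d-\alpha-\beta}\le R^{d-\beta}$. Otherwise it is
\[
\lesssim L^{d-\alpha-\beta}\log(en)=n\rho_\alpha(n)\rho_\beta(n)\log(en).
\]
Take $Q=Q_1+Q_2$.
\end{proof}

\section{Sharp Pointwise Deviation Analysis}\label{s:point}

For $0<\eta\le\eta_0:=2C_rh_0^s$ put
\[
h_\eta=\Big(\frac{\eta}{2C_r}\Big)^{1/s},\qquad k_\eta=\big\lfloor c_1nh_\eta^{d_f}/2\big\rfloor .
\]
Then $k_\eta\le n/2$, and $k_\eta\asymp n\eta^{1/\theta}$ whenever $k_\eta\ge1$.

\begin{theorem}[Pointwise Deviation Bounds]\label{t:point}
For $0<\eta\le\eta_0$ and $1\le k\le k_\eta$,
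\begin{align}
\P\big(|\widehat r_k(x)-r(x)|>\eta\big)&\lesssim \rho_\alpha(n)+\frac1{n\eta^{1/\theta}}+e^{-c\eta^2/\rho_\beta(k)},\label{eq:P1}\\
\P\big(|\widehat r_k(x)-r(x)|>\eta\big)&\lesssim \rho_\alpha(n)+\frac1k+\frac{\rho_\beta(n/k)}{k\eta^2}+e^{-ck\eta^2}+e^{-c\eta^2/\rho_\beta(n)}.\label{eq:P2}
\end{align}
\end{theorem}

\begin{proof}
Define
\[
V(x)=\frac1k\sum_{t\in S_k(x)}\varepsilon_t,\qquad W(x)=\frac{\sigma^2}{k^2}\sum_{t,u\in S_k(x)}(1+|t-u|)^{-\beta}.
\]
On $\{H_k(x)\le h_\eta\}$, Assumption~\ref{A2} gives $|\widehat r_k(x)-r(x)|\le\eta/2+|V(x)|$. The set $S_k(x)$ is a function of $\mathbf X$. Assumption~\ref{A4} and Chernoff's bound therefore give
\begin{equation}\label{eq:cher}
\P(|V(x)|>z\mid\mathbf X)\le2\exp\{-z^2/(2W(x))\},\qquad z>0.
\end{equation}

\paragraph{Part 1: Proof of \eqref{eq:P1}.}
Lemma~\ref{l:sum} gives $W(x)\lesssim\rho_\beta(k)$ for every realisation of $\mathbf X$. (A design-free bound of this type also underlies \citealp[Theorem~3.2]{CDM}.) Apply \eqref{eq:cher} with $z=\eta/2$, and Lemma~\ref{l:rad} with $h=h_\eta$.

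\paragraph{Part 2: Proof of \eqref{eq:P2}.}
Let $y=\eta^2/\rho_\beta(n)$. We may assume $y\ge1$, since otherwise the bound is trivial. Take $h=(2k/(c_1n))^{1/d_f}\le h_\eta$, so that $p=F_x(h)$ satisfies $2k\le np\lesssim k$. By Lemma~\ref{l:rad},
\[
\P(H_k(x)>h)\lesssim k^{-1}+\rho_\alpha(n).
\]
On the complementary event $S_k(x)\subset T(x,h)$, and Lemma~\ref{l:energy} gives
\begin{equation}\label{eq:W}
W(x)\lesssim k^{-1}+\rho_\beta(n)+Q/k^2 .
\end{equation}
Bound this sum by three times its largest term. When the last term is the largest, use $e^{-1/w}\le w$. On the same event, \eqref{eq:cher} then yields
\[
\P(|V(x)|>\eta/2\mid\mathbf X)\lesssim e^{-ck\eta^2}+e^{-cy}+\frac{Q}{k^2\eta^2}.
\]
By Lemma~\ref{l:energy},
\[
\frac{\E Q}{k^2\eta^2}\lesssim\frac{\rho_\beta(n/k)}{k\eta^2}+\frac{\rho_\alpha(n)\log(en)}{y}.
\]
If $y\ge\log(en)$, the last term is at most $\rho_\alpha(n)$. If $1\le y<\log(en)$, it is $\lesssim(en)^{-a/2}\le e^{-ay/2}$. This proves \eqref{eq:P2}.
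\end{proof}

To state the converse, put
\[
\Xi_n(\eta;c)=\min\Big\{1,\ \rho_\alpha(n)+\frac1{n\eta^{1/\theta}}+e^{-cn\eta^{2+1/\theta}}+e^{-c\eta^2/\rho_\beta(n)}\Big\}.
\]

\begin{theorem}[Minimax Deviation Probability]\label{t:plow}
There is a constant $\eta_1>0$ such that, for all $n$ and all $0<\eta\le\eta_1$,
\[
\Pi_n(\eta,\{x\})\gtrsim\Xi_n(\eta;C).
\]
If $\beta>d$ or $2\theta<b$, then also $\Pi_n(\eta,\{x\})\lesssim\Xi_n(\eta;c)$.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix~\ref{a:lower}. The upper bound is trivial if $k_\eta=0$. Otherwise take $k=k_\eta$. If $\beta>d$, apply \eqref{eq:P1}. If $2\theta<b$, then $\rho_\beta(n/k)\lesssim(k/n)^{2\theta}\lesssim\eta^2$, so the third term of \eqref{eq:P2} is absorbed by the second.
\end{proof}

\begin{corollary}[Exact Order at a Fixed Level]\label{c:fixed}
Fix $\eta>0$ and let $k/n\to0$. Then, for some $c_\eta>0$,
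\[
\P\big(|\widehat r_k(x)-r(x)|>\eta\big)=O\big(\rho_\alpha(n)+e^{-c_\eta/\rho_\beta(k)}\big).
\]
If $\rho_\beta(k)\log n\to0$, this is $O(\rho_\alpha(n))$. For fixed $\eta\le\eta_1$ and all $\alpha,\beta>0$, the exact order of $\Pi_n(\eta,\{x\})$ is $\rho_\alpha(n)$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:P1} at level $\min(\eta,\eta_0)$, the inequality $\rho_\alpha(n)\ge1/n$, and the lower bound of Theorem~\ref{t:plow}.
\end{proof}

Since $e^{-c_\eta/\rho_\beta(k)}$ decays faster than every power of $k$, the corollary implies \eqref{eq:old}. For $\alpha,\beta>d$ it replaces the bound $n^{-2s/(2s+d_f)}$ of \citet[Corollary~4.2]{Bouka} by $n^{-1}$.

For comparison with the next section, we also record the size of the pointwise error in probability. By \eqref{eq:P2} with $k\asymp n^{2\theta/(2\theta+1)}$ and Theorem~\ref{t:plow}, its minimax order is the familiar
\begin{equation}\label{eq:prate}
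n^{-\theta/(2\theta+1)}+\rho_\beta(n)^{1/2}.
\end{equation}

\section{Minimax Uniform Rates over Compact Subsets}\label{s:unif}

Choose a maximal subset of $\Cc$ whose points are more than $h_\eta$ apart. The balls of radius $h_\eta/2$ about these points are disjoint. By Assumption~\ref{A3}, this net has $\lesssim\eta^{-1/\theta}$ points, so no separate entropy condition is needed. Let $\pi(x)$ be the first net point within distance $h_\eta$ of $x$, and set
\[
\widetilde r_\eta(x)=\widehat r_{k_\eta}(\pi(x)).
\]
Define
\[
\varphi_n=\begin{cases}(n^{-1}\log n)^{\theta/(2\theta+1)},&\beta\ge d,\\ n^{-\theta/(2\theta+2-b)},&\beta<d,\end{cases}
\qquad
\psi_n=\varphi_n+n^{-\theta a}+\sqrt{\rho_\beta(n)\log n}.
\]

\begin{theorem}[Uniform Upper Bound]\label{t:unif}
For every sufficiently large constant $A$, the choice $\eta=A\psi_n$ gives
\[
\limsup_{n\to\infty}\ \sup\ \P\Big(\sup_{x\in\Cc}|\widetilde r_\eta(x)-r(x)|>2\eta\Big)\le CA^{-1/\theta},
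\]
where the outer supremum is over all models satisfying the assumptions. For fixed $\eta\le\eta_0$, the same probability is $O(\rho_\alpha(n))$.
\end{theorem}

\begin{proof}
Since $|r(x)-r(\pi(x))|\le\eta/2$, it suffices to apply Theorem~\ref{t:point} at the net points and take a union bound. For fixed $\eta$, \eqref{eq:P1} gives the last assertion.

\paragraph{Step 1: Properties of $\psi_n$.}
For large $n$, the number $q_0=\psi_n^{1/\theta}$ satisfies
\begin{equation}\label{eq:q0}
q_0\ge n^{-a},\qquad \frac{\log n}{nq_0}\le\psi_n^2,\qquad \frac{\rho_\beta(1/q_0)}{nq_0^2}\lesssim\psi_n^2,\qquad \rho_\beta(n)\log n\le\psi_n^2 .
\end{equation}
The first and last inequalities are immediate. The second holds because $\varphi_n\ge(n^{-1}\log n)^{\theta/(2\theta+1)}$ for large $n$. For $\beta<d$, the third follows from $nq_0^{2\theta+2-b}\ge1$. For $\beta\ge d$, it follows from the second, since $\rho_\beta(1/q_0)\lesssim q_0\log n$.

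\paragraph{Step 2: Union bound.}
Put $q=\eta^{1/\theta}=A^{1/\theta}q_0$, so that $k_\eta\asymp nq$. By \eqref{eq:P2}, the probability is
\[
\lesssim\frac{\rho_\alpha(n)}q+\frac1{nq^2}+\frac{\rho_\beta(1/q)}{nq^2\eta^2}+\frac{e^{-cnq\eta^2}+e^{-c\eta^2/\rho_\beta(n)}}q .
\]
By \eqref{eq:q0} and the monotonicity of $m\rho_\beta(m)$, the first three terms are $\lesssim A^{-1/\theta}$. The last is at most $2n^{1-cA^2}$, which tends to zero for large $A$.
\end{proof}

Let $\lambda_n=1$ if $\beta>d-1$, and $\lambda_n=(\log n)^{d-1}$ otherwise. The next theorem is proved in Appendix~\ref{a:lower}.

\begin{theorem}[Uniform Lower Bounds]\label{t:ulow}
The following hold for all large $n$.
\begin{itemize}
\item[(i)] If $\mu(\Cc)>0$, then, with $c>0$ depending also on $\mu(\Cc)$,
\[
\Pi_n\Big(c\big\{(n^{-1}\log n)^{\theta/(2\theta+1)}+n^{-\theta a}+\rho_\beta(n)^{1/2}\big\},\ \Cc\Big)\ge c .
\]
\item[(ii)] Let $\beta<d$ and $\dim\Hsp>d_f$. There is a law $\mu_*$, independent of $n$, with compact support $\Cc_*$ on which $F_x$ is continuous and Assumption~\ref{A3} holds for suitable $c_1,c_2,h_0$, such that
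\[
\Pi_n(c\varphi_n/\lambda_n,\ \Cc_*)\ge c .
\]
This remains true if the covariates are required to be pairwise independent.
\end{itemize}
\end{theorem}

Call $\delta_n$ the \emph{minimax rate} if $\liminf_n\Pi_n(c\delta_n,\Cc)>0$ for some $c>0$, and $\limsup_n\Pi_n(A\delta_n,\Cc)\to0$ as $A\to\infty$. Comparing the two theorems gives the following.

\begin{corollary}[Minimax Uniform Rate]\label{c:unif}
Let
\[
\kappa=\min\Big\{\frac{\theta}{2\theta+2-b},\ \frac\theta2,\ \frac{\theta\alpha}d,\ \frac b2\Big\}.
\]
\begin{itemize}
\item[(i)] If $\beta\ge d$ and $\mu(\Cc)>0$, the minimax rate is
\[
(n^{-1}\log n)^{\theta/(2\theta+1)}+n^{-\theta/2}+n^{-\theta\alpha/d}.
\]
\item[(ii)] If $\beta<d$, the rate $n^{-\kappa}$ is attainable for every $(\mu,\Cc)$, up to a factor $\sqrt{\log n}$ when $\kappa=b/2$. For $(\mu_*,\Cc_*)$, no rate $o(n^{-\kappa}/\lambda_n)$ is attainable.
\item[(iii)] If $\beta<d$, $\kappa<b/2$, and either $\beta>d-1$ or $\kappa=\theta a$, then the minimax rate for $(\mu_*,\Cc_*)$ is exactly $n^{-\kappa}$.
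\end{itemize}
\end{corollary}

For $b<1$, the first term of $\kappa$ is strictly the smallest whenever
\[
\alpha\ge d/2\qquad\text{and}\qquad b<2\theta<\frac{b(2-b)}{1-b}.
\]
This range of $\theta$ is nonempty for every $b\in(0,1)$. In it, the uniform rate is slower than \eqref{eq:prate} by a power of $n$.

The net avoids any condition on thin shells around the $k$-NN sphere. It can be dropped when there are only polynomially many neighbourhoods, by the counting argument of \citet{Jiang}. The next result applies in particular to $\Cc_*$.

\begin{proposition}[The Rule without a Net]\label{p:plain}
Suppose that $\Cc$, or the support of $\mu$, lies in a finite-dimensional subspace. Take $k=k_\eta$ with $\eta=\psi_n\sqrt{\log n}$. Then
\[
\sup_{x\in\Cc}|\widehat r_k(x)-r(x)|=O_P\big(\psi_n\sqrt{\log n}\big).
\]
\end{proposition}

\begin{proof}
Put $q=\eta^{1/\theta}$, so that $qn^a\to\infty$. By Lemma~\ref{l:rad}, with probability tending to one, $H_k(x_j)\le h_\eta$ at all net points $x_j$. On this event, every $x\in\Cc$ has $H_k(x)\le2h_\eta$. Hence
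\[
|\widehat r_k(x)-r(x)|\le\eta+|V(x)|\qquad\text{and}\qquad S_k(x)\subset T(\pi(x),3h_\eta).
\]
Let $Q_j$ be given by Lemma~\ref{l:energy} for $B(x_j,3h_\eta)$. As in \eqref{eq:W}, on the same event
\[
\sup_{x\in\Cc}W(x)\lesssim k^{-1}+\rho_\beta(n)+k^{-2}\sum_jQ_j .
\]
By \eqref{eq:q0} and $q\ge q_0$, the expectation of the right side is
\[
\lesssim\frac1{nq}+\rho_\beta(n)+\frac{\rho_\beta(1/q)}{nq^2}+\frac{\rho_\alpha(n)}q\rho_\beta(n)\log(en)\lesssim\psi_n^2 .
\]
Thus $\sup_xW(x)=O_P(\psi_n^2)$.

The set $S_k(x)$ is determined by the signs of the affine functions $x\mapsto\|X_t-x\|^2-\|X_u-x\|^2$. On $\Cc$, these depend only on the projection of $x$ onto a subspace of fixed dimension $\nu$. They therefore have $O(n^{2\nu})$ sign patterns. A conditional union bound in \eqref{eq:cher} gives $\sup_x|V(x)|=O_P(\psi_n\sqrt{\log n})$.
\end{proof}

\section{The Rates in a Planar Example}\label{s:ex}

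Take $d=2$, $s=1$ and $d_f=2$, as in the simulations of \citet{Bouka}. Table~\ref{tab} evaluates our formulas. Its first three rows are the configurations simulated there. The fourth row is governed by clusters, and the fifth by holes.

\begin{table}[h!]
\centering\small
\caption{Theoretical orders for $d=2$ and $\theta=1/2$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{Deviation probability at a fixed level}&\multicolumn{2}{c}{Exponent of the error}\\
$\alpha$&$\beta$&Best bound from \eqref{eq:old}&Exact order&Pointwise&Uniform\\
\midrule
2.5&2.5&$n^{-1/2}$&$n^{-1}$&$1/4$&$1/4$\\
2&2&$n^{-1/2}$&$n^{-1}\log n$&$1/4$&$1/4$\\
2.5&0.5&$n^{-1/4}$&$n^{-1}$&$1/8$&$1/8$\\
2.5&1.5&$n^{-1/2}$&$n^{-1}$&$1/4$&$2/9$\\
0.5&2.5&$n^{-1/4}$&$n^{-1/4}$&$1/4$&$1/8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Perspectives}\label{s:concl}

Under polynomial covariance decay, the order of the minimax probability of a pointwise error of fixed size is set by the dependence of the covariates alone. The uniform error involves both fields, and its minimax exponent is $\kappa$.

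Some questions remain for $\beta<d$. We have not decided whether the factor $\sqrt{\log n}$ in $\psi_n$ is needed, or whether $\lambda_n$ can be removed when $\beta\le d-1$. The law $\mu_*$ has a totally disconnected support. This suffices to show that $\kappa$ cannot be improved under Assumptions~\ref{A1}--\ref{A5}, but the cluster term might be smaller for particular laws with connected support. Finally, for any $\beta$, our uniform result for the rule without a net is limited to the setting of Proposition~\ref{p:plain}.

\appendix
\section{Construction of the Least Favourable Fields}\label{a:fields}

In the appendices, $R=2^\ell$, $K=\{0,\dots,R-1\}^d$ and $m=R^d$. Let $N\ge2$, and let $D_1,\dots,D_N$ be disjoint \emph{cells} in $\Hsp$, each of $\mu$-measure $1/N$. A \emph{pattern} is a random family $(\tau_v)_{v\in K}$ of labels, each uniform on $\{1,\dots,N\}$. It generates a covariate field by the following steps, which use independent randomness.
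\begin{enumerate}
\item Place independent copies of the pattern on the tiles $K+Rz$, $z\in\Z^d$.
\item Translate the whole labelling by a uniform element of $K$.
\item Apply one uniform permutation of $\{1,\dots,N\}$ to all labels.
\item Given the labels, draw the $X_t$ independently, with law $\mu(\cdot\mid D_j)$ at a site labelled $j$.
\end{enumerate}

\begin{lemma}[Admissible Patterns]\label{l:pattern}
The generated field is strictly stationary with marginal $\mu$ and satisfies Assumption~\ref{A1}. It satisfies Assumption~\ref{A5} if
\begin{equation}\label{eq:adm}
|N\P(\tau_v=\tau_{v'})-1|\le C_Z(1+|v-v'|)^{-\alpha}\qquad(v\ne v').
\end{equation}
It is pairwise independent if the left side of \eqref{eq:adm} always vanishes. If $R\ge2L$, then $\Lambda$ lies in a single tile with probability at least $2^{-d}$.
\end{lemma}

\begin{proof}
Stationarity follows from the uniform translation, and the marginal is $\mu$ because each label is uniform.

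Fix $t\ne u$, and let $\chi$ be the probability that their labels agree. Given the translation, this probability is $1/N$ if the two sites lie in different tiles. Otherwise it is $\P(\tau_v=\tau_{v'})$ for some $v-v'=t-u$.

Because of the permutation, the density of $(X_t,X_u)$ with respect to $\mu\otimes\mu$ is $N\chi$ on $\bigcup_jD_j\times D_j$ and $N(1-\chi)/(N-1)$ elsewhere. Both values differ from $1$ by at most $|N\chi-1|$. Integration over a product of two sets gives the covariance and independence claims. The existence of this density and the continuity of $F_x$ exclude ties.

Finally, $\Lambda$ lies in one tile with probability $((R-L+1)/R)^d$.
\end{proof}

The next lemma mixes an even allocation with one that leaves labels unused. For two labels, this device is used by \citet{PT}.

\begin{lemma}[Unused Labels]\label{l:omit}
Let $N$ divide $M$, and let $1\le J<N$. There exist $M$ uniform labels, any two of which agree with probability $1/N$, that leave at least $J$ values unused with probability at least
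\[
w=\frac{(N-1)(N-J)}{(N-1)(N-J)+J(M-1)} .
\]
\end{lemma}

\begin{proof}
With probability $w$, discard a uniform set of $J$ values and draw the labels independently and uniformly from the rest. In this case $N\P(\text{agreement})-1=J/(N-J)$.

With probability $1-w$, choose uniformly among the labellings that use each value $M/N$ times. The same quantity is then $-(N-1)/(M-1)$. The chosen $w$ makes the weighted sum zero.
\end{proof}

For a Gaussian error field and $f:\Z^d\to\mathbb R$, let $I(f)$ be the Kullback--Leibler divergence of the law of $(\varepsilon_t+f(t))_{t\in\Lambda}$ from that of $(\varepsilon_t)_{t\in\Lambda}$. Then $I(\Delta f)=\Delta^2I(f)$ for $\Delta>0$.

\begin{lemma}[Gaussian Error Fields]\label{l:noise}
Each of the following holds for some stationary Gaussian field satisfying Assumption~\ref{A4}.
\begin{itemize}
\item[(i)] $I(\1_\Lambda)\lesssim1/\rho_\beta(n)$.
\item[(ii)] For given $R=2^\ell$, every union $S$ of $M$ tiles from any one translate of the tiling satisfies
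\[
I(\1_S)\lesssim\begin{cases}MR^\beta,&\beta>d-1,\\ MR^\beta(\ell+1)^{2(d-1)},&\beta\le d-1.\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take finitely many finitely supported filters $g_i$, weights $w_i>0$, and independent standard Gaussian white noises $\xi^i$ on $\Z^d$. Put
\[
\varepsilon=\sum_i\sqrt{w_i}\;\frac{g_i*\xi^i}{\|g_i\|_2}.
\]
By Cauchy--Schwarz, $|\Cov(\varepsilon_t,\varepsilon_u)|$ is at most the sum of those $w_i$ for which the support of $g_i$ has diameter at least $|t-u|$.

Suppose that $f=\sum_ig_i*f_i$ on $\Lambda$. Shifting each $\xi^i$ by $\|g_i\|_2f_i/\sqrt{w_i}$ shifts $\varepsilon$ by $f$ on $\Lambda$. The data-processing inequality gives
\begin{equation}\label{eq:KL}
I(f)\le\frac12\sum_i\frac{\|g_i\|_2^2\|f_i\|_2^2}{w_i}.
\end{equation}
In Steps 1 and 2, for $0\le l\le\ell$, let $g_l$ be the uniform probability on $\{0,\dots,2^l-1\}^d$, and let $w_l=c2^{-l\beta}$. Then $\|g_l\|_2^2=2^{-ld}$. The covariance at lag $v$ is at most $c\sum_{2^l\ge1+|v|}2^{-l\beta}$, so Assumption~\ref{A4} holds for small $c$.

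\paragraph{Step 1: Proof of (i).}
Take $2L\le R<4L$. On $\Lambda$ we have $g_l*\1_{\Lambda-K}=1$ for each $l$, and $\#(\Lambda-K)\lesssim n$. Put
\[
\Sigma=\sum_{l\le\ell}2^{l(d-\beta)}\asymp n\rho_\beta(n),\qquad f_l=\Sigma^{-1}2^{l(d-\beta)}\1_{\Lambda-K}.
\]
Then \eqref{eq:KL} gives $I(\1_\Lambda)\lesssim n/\Sigma$.

\paragraph{Step 2: Proof of (ii) for $\beta>d-1$.}
Let $P_l$ be the uniform probability on $\{0,2^l\}^d$. Since $g_0=\delta_0$ and $g_{l+1}=g_l*P_l$, telescoping gives
\begin{equation}\label{eq:tel}
\1_K=\sum_{l=0}^\ell g_l*f_l,\qquad f_l=\1_K-P_l*\1_K\quad(l<\ell),\qquad f_\ell=\1_K .
\end{equation}
Each $f_l$ is bounded by $1$, is supported in $[0,R+2^l)^d$, and vanishes on $[2^l,R)^d$. Hence $\|f_l\|_2^2\lesssim2^lR^{d-1}$, and
\[
\|g_l\|_2^2\|f_l\|_2^2\lesssim(R/2^l)^{d-1}.
\]
To represent $\1_S$, add the $M$ corresponding translates of $f_l$. Each site lies in at most $2^d$ of their supports, so the squared norm grows by a factor of at most $2^dM$. By \eqref{eq:KL},
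\[
I(\1_S)\lesssim MR^{d-1}\sum_{l\le\ell}2^{l(\beta-d+1)}\lesssim MR^\beta .
\]

\paragraph{Step 3: Proof of (ii) for $\beta\le d-1$.}
Take the $d$-fold tensor product of the one-dimensional identity \eqref{eq:tel}. This gives $\1_K=\sum_{\mathbf l}g_{\mathbf l}*f_{\mathbf l}$, with $\mathbf l\in\{0,\dots,\ell\}^d$. Here $\|g_{\mathbf l}\|_2\|f_{\mathbf l}\|_2\lesssim1$, the function $f_{\mathbf l}$ is supported in $[0,2R)^d$, and the support of $g_{\mathbf l}$ has diameter $2^{|\mathbf l|}-1$.

Use the weights $w_{\mathbf l}=c(\ell+1)^{1-d}2^{-\beta|\mathbf l|}$. At most $d(\ell+1)^{d-1}$ indices share a value of $|\mathbf l|$, so Assumption~\ref{A4} again holds for small $c$. Adding translates as in Step 2,
\[
I(\1_S)\lesssim M\sum_{\mathbf l}w_{\mathbf l}^{-1}\lesssim M(\ell+1)^{2(d-1)}R^\beta. \qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{a:lower}

We use two standard facts \citep[Chapter~2]{Tsy}.
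\begin{itemize}
\item[(T1)] Every test between two laws with divergence $I$ has average error at least $e^{-I}/4$.
\item[(T2)] If $M\ge2$ laws each have divergence at most $I$ from a common law, every rule for identifying them has average error at least $1-(I+\log2)/\log M$.
\end{itemize}
Unless stated otherwise, the errors are independent $N(0,\sigma^2)$ variables, and $2L\le R<4L$, so that $m\asymp n$.

\subsection{Proof of the Lower Bound in Theorem~\ref{t:plow}}

Put $h=(3\eta/C_r)^{1/s}$. Choose $\eta_1\le\eta_0$ so small that $h\le h_0$ and $c_2h^{d_f}\le1/2$. The functions
\[
r_0=0,\qquad r_1(y)=C_r(h-\|y-x\|)_+^s
\]
satisfy Assumption~\ref{A2} and differ by $3\eta$ at $x$. An estimator with error at most $\eta$ distinguishes them. If $T(x,h)$ is empty, they produce the same data. Writing $\Pi=\Pi_n(\eta,\{x\})$, we thus have, for every admissible covariate field,
\begin{equation}\label{eq:empty}
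\Pi\ge\tfrac12\P(T(x,h)=\emptyset).
\end{equation}
Since $\mu$ has no atoms, for any $N\le1/F_x(h)$ we can choose the cells with $B(x,h)\subset D_1$. It suffices to obtain each term of $\Xi_n$ separately.

\paragraph{Step 1: The term $\rho_\alpha(n)$.}
Take $N=2$ and $c_*=(1-2^{-\alpha})\min(C_Z,1/2)$. Build a pattern by first choosing a level $l\in\{0,\dots,\ell-1\}$. Each $l\ge1$ has probability $c_*2^{-l\alpha}$, and $l=0$ has the remaining probability, which is at least $c_*$.

Split $K$ into $M=m2^{-ld}$ cubes of side $2^l$. Label these cubes by Lemma~\ref{l:omit} with $J=1$, for which $w=1/M$. Give each site the label of its cube. For $v\ne v'$,
\[
0\le2\P(\tau_v=\tau_{v'})-1\le c_*\sum_{2^l\ge1+|v-v'|}2^{-l\alpha}\le C_Z(1+|v-v'|)^{-\alpha},
\]
so \eqref{eq:adm} holds. In the generated field, label $1$ is absent from $\Lambda$ with probability at least
\[
2^{-d-1}c_*\,m^{-1}\sum_{l<\ell}2^{l(d-\alpha)}\asymp\rho_\alpha(n).
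\]
By \eqref{eq:empty}, $\Pi\gtrsim\rho_\alpha(n)$.

\paragraph{Step 2: The term $1/(n\eta^{1/\theta})$.}
Let $N$ be the largest power of two not exceeding $\min(m,1/F_x(h))$. Use the pattern of Lemma~\ref{l:omit} with $M=m$ and $J=N/2$. Then $w=(N-1)/(N+m-2)\ge N/(4m)$. Label $1$ is absent from $\Lambda$ with probability at least $2^{-d-1}w$. Hence
\[
\Pi\gtrsim N/m\gtrsim\min\{1,1/(n\eta^{1/\theta})\}.
\]

\paragraph{Step 3: The exponential terms.}
Take independent covariates. The divergence between the models $r_1$ and $r_0$ is at most $9nF_x(h)\eta^2/(2\sigma^2)\lesssim n\eta^{2+1/\theta}$. With the errors of Lemma~\ref{l:noise}(i), the divergence between the constant regressions $3\eta$ and $0$ is $\lesssim\eta^2/\rho_\beta(n)$. Apply (T1) to each pair. \qed

\subsection{Proof of Theorem~\ref{t:ulow}(i)}

By the monotonicity of $\Pi_n$ in $\eta$, we may treat the terms separately. The term $\rho_\beta(n)^{1/2}$ follows from Theorem~\ref{t:plow}.

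For large $N$ put $h=(c_2N)^{-1/d_f}$. Take a maximal subset of $\Cc$ with mutual distances greater than $2h$. The balls of radius $2h$ about its points cover $\Cc$. By Assumption~\ref{A3}, it has at least $N'=\lceil2^{-d_f}\mu(\Cc)N\rceil$ points. Keep $N'\le N$ of them, say $x_1,\dots,x_{N'}$.

The balls $B(x_j,h)$ are disjoint and have measure at most $1/N$. We may therefore choose the cells with $B(x_j,h)\subset D_j$ for $j\le N'$. For $\zeta\in\{0,1\}^{N'}$ let
\[
r_\zeta(y)=\max_{j\le N'}\zeta_jC_r(h-\|y-x_j\|)_+^s,\qquad \Delta=C_rh^s\asymp N^{-\theta}.
\]
These functions satisfy Assumption~\ref{A2}, and $r_\zeta(x_j)=\Delta\zeta_j$. An estimator with uniform error at most $\Delta/3$ identifies $\zeta$.

\paragraph{Step 1: The rate for independent data.}
Take independent covariates, and let $\zeta$ range over the $N'$ unit vectors. The divergences from $\zeta=0$ are at most $n\Delta^2/(2\sigma^2N)$. For $N=\lceil C(n/\log n)^{1/(2\theta+1)}\rceil$ with $C$ large, this is at most $\frac14\log N'$ for large $n$. By (T2), $\Pi_n(\Delta/3,\Cc)\ge1/2$.

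\paragraph{Step 2: Holes.}
We construct an admissible pattern with $N\asymp n^a$ that leaves some label unused with probability at least $1/2$.

If $\alpha\ge d/2$, let $N$ be the least power of two with $N\ge2\sqrt m$, and use Lemma~\ref{l:omit} with $M=m$ and $J=1$. Then $w\ge1/2$.

If $\alpha<d/2$, let $N=1+\lceil R^\alpha/C_Z\rceil$. Discard one uniform value, and draw the labels independently and uniformly from the rest. The left side of \eqref{eq:adm} is then $1/(N-1)\le C_ZR^{-\alpha}$. This suffices because $1+|v-v'|\le R$.

In either case, with probability at least $2^{-d-1}N'/N$, some cell $D_j$ with $j\le N'$ contains no observed covariate. Give $\zeta$ the uniform prior. On this event, the coordinate $\zeta_j$ of the first such cell is uniform given the data. Thus $\Pi_n(\Delta/3,\Cc)\ge2^{-d-2}N'/N\ge c$, with $\Delta\asymp n^{-\theta a}$. \qed

\subsection{Proof of Theorem~\ref{t:ulow}(ii)}

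\paragraph{Step 1: The marginal law.}
Let $\nu=\lfloor d_f\rfloor+1$. Choose orthonormal vectors $e_1,\dots,e_\nu$ in $\Hsp$, and extend them periodically by $e_{l+\nu}=e_l$. Put
\[
\Phi(\omega)=\sum_{l\ge1}2^{-l/d_f}\omega_le_l,\qquad\omega\in\{0,1\}^{\mathbb N}.
\]
Let $\Cc_*$ be the range of $\Phi$, and let $\mu_*$ be the image of the fair coin-tossing measure.

Set $\gamma=2^{-\nu/d_f}<1/2$. If $\omega$ and $\omega'$ first differ at index $l$, the $e_l$-coordinate of $\Phi(\omega)-\Phi(\omega')$ has modulus at least $2^{-l/d_f}(1-\gamma/(1-\gamma))$. Together with the triangle inequality, this gives
\[
\|\Phi(\omega)-\Phi(\omega')\|\asymp2^{-l/d_f}.
\]
Consequently $F_x(h)\asymp h^{d_f}$ for $h\le1$, uniformly in $x\in\Cc_*$. The $\nu$ coordinates of $\mu_*$ are independent and have no atoms. By Fubini's theorem spheres are null sets, so $F_x$ is continuous.

For $N$ a power of two, let $D_1,\dots,D_N$ be the subsets of $\Cc_*$ obtained by fixing the first $\log_2N$ digits. They have measure $1/N$, and their mutual distances are at least $\delta=cN^{-1/d_f}$. Put $\Delta=C_r\delta^s\asymp N^{-\theta}$. For $\zeta\in\{0,1\}^N$ define
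\[
r_\zeta(y)=\max_{j\le N}\zeta_j\big(\Delta-C_r\,\mathrm{dist}(y,D_j)^s\big)_+ .
\]
Then $r_\zeta$ satisfies Assumption~\ref{A2} and equals $\Delta\zeta_j$ on the whole of $D_j$.

\paragraph{Step 2: A pairwise independent field with clusters.}
Now let $R$ be the least power of two with
\[
m=R^d\ge(n\lambda_n^2)^{1/(2\theta+2-b)},
\]
and put $N=2m$. Since $2\theta+2-b>1$, we have $R\le L$ for large $n$.

Define a pattern as follows. With probability $1/N$, all sites of $K$ receive label $1$; we call such a tile \emph{full}. Otherwise the sites receive distinct labels, sampled uniformly without replacement from $\{2,\dots,N\}$. Patterns of this kind produce large buckets in pairwise independent hashing \citep{ADMPT,KS}.

Each $\tau_v$ is uniform. Two labels agree exactly when the tile is full, which has probability $1/N$. By Lemma~\ref{l:pattern}, the generated field is pairwise independent and satisfies Assumption~\ref{A5} for every $\alpha$.

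Let $j_*$ be the image of label $1$ under the random permutation. Let $S$ be the union of the full tiles that meet $\Lambda$, and let $M$ be their number. Then
\[
\{t\in\Lambda:X_t\in D_{j_*}\}=S\cap\Lambda,\qquad \E M\le\frac{3^dn}{mN}.
\]

\paragraph{Step 3: Testing the value on the clustered cell.}
Take the errors of Lemma~\ref{l:noise}(ii). Give $\zeta$ the uniform prior, independently of both fields. An estimator with uniform error at most $\Delta/3$ identifies $\zeta$, and in particular $\zeta_{j_*}$.

Reveal to the estimator all the randomness used to build $\mathbf X$, and all $\zeta_j$ with $j\neq j_*$. The bit $\zeta_{j_*}$ remains uniform. After the known part of the signal is subtracted, the observations are
\[
\zeta_{j_*}\Delta\1_S(t)+\varepsilon_t,\qquad t\in\Lambda .
\]
By (T1) and Jensen's inequality,
\[
\Pi_n(\Delta/3,\Cc_*)\ge\tfrac14\exp\{-\Delta^2\,\E I(\1_S)\}.
\]
Since $R^\beta=m^b$ and $\ell+1\lesssim\log n$, Lemma~\ref{l:noise}(ii) gives
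\[
\Delta^2\,\E I(\1_S)\lesssim m^{-2\theta}\cdot\frac n{m^2}\cdot m^b\lambda_n^2\le1 .
\]
Finally, $\Delta\asymp(n\lambda_n^2)^{-\theta/(2\theta+2-b)}\ge\varphi_n/\lambda_n$. \qed

\begin{thebibliography}{99}
\bibitem[Alon et al.(1999)]{ADMPT} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank and G. Tardos. Linear hash functions. \emph{Journal of the ACM}, 46, 667--683, 1999.

\bibitem[Bouka(2026)]{Bouka} S. Bouka. Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921, 2026.

\bibitem[Burba et al.(2009)]{BFV} F. Burba, F. Ferraty and P. Vieu. $k$-nearest neighbour method in functional nonparametric regression. \emph{Journal of Nonparametric Statistics}, 21, 453--469, 2009.

\bibitem[Caron Parte et al.(2026)]{CDM} E. Caron Parte, J. Dedecker and B. Michel. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231, 2026.

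\bibitem[Ferraty and Vieu(2006)]{FV} F. Ferraty and P. Vieu. \emph{Nonparametric Functional Data Analysis: Theory and Practice}. Springer, 2006.

\bibitem[Gao et al.(2026)]{GHL} Y. Gao, Y. Hou and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

\bibitem[Hall and Hart(1990)]{HH} P. Hall and J. D. Hart. Nonparametric regression with long-range dependence. \emph{Stochastic Processes and their Applications}, 36, 339--351, 1990.

\bibitem[Jiang(2017)]{Jiang} H. Jiang. Non-asymptotic uniform rates of consistency for $k$-NN regression. arXiv:1707.06261, 2017.

\bibitem[Knudsen and St\"ockel(2015)]{KS} M. B. T. Knudsen and M. St\"ockel. Quicksort, largest bucket, and min-wise hashing with limited independence. arXiv:1502.05729, 2015.

\bibitem[Kudraszow and Vieu(2013)]{KV} N. L. Kudraszow and P. Vieu. Uniform consistency of $k$NN regressors for functional variables. \emph{Statistics and Probability Letters}, 83, 1863--1870, 2013.

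\bibitem[Kulik and Lorek(2011)]{KL} R. Kulik and P. Lorek. Some results on random design regression with long memory errors and predictors. arXiv:1102.4372, 2011.

\bibitem[Kulik and Raimondo(2009)]{KR} R. Kulik and M. Raimondo. Wavelet regression in random design with heteroscedastic dependent errors. \emph{Annals of Statistics}, 37, 3396--3430, 2009.

\bibitem[P\u{a}tra\c{s}cu and Thorup(2016)]{PT} M. P\u{a}tra\c{s}cu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ACM Transactions on Algorithms}, 12, 2016. arXiv:1302.5127.

\bibitem[Robinson(2011)]{Robinson} P. M. Robinson. Asymptotic theory for nonparametric regression with spatial data. \emph{Journal of Econometrics}, 165, 5--19, 2011.

\bibitem[Stone(1982)]{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053, 1982.

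\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yang(2001)]{Yang} Y. Yang. Nonparametric regression with dependent errors. \emph{Bernoulli}, 7, 633--655, 2001.
\end{thebibliography}
\end{document}
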